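# Permanent bistability of aspiration-driven players in Stag Hunt games on the square lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who abandon a strategy when it pays less than they aspire to can sustain several levels of cooperation in a well-mixed population. In space, one expects noise to leave only one level, except at special parameter values. We prove that this expectation fails on the nearest-neighbor square lattice. Consider the standard asynchronous rule, with unnormalized payoffs. For an explicit open set of Stag Hunt games and aspirations, and every sufficiently small positive temperature, almost full cooperation and almost full defection both persist forever. On an $L\times L$ torus both last for a time exponential in $L$. The result tolerates small individual differences in aspiration. We also show that long-range interactions suppress the effect. When each strategy earns more against itself than against the other, and the range tends to infinity at fixed temperature, an equal-area rule determines the level of cooperation in any dimension, up to ties.

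## I. Introduction

Whether a population cooperates depends on how its members revise their strategies. Under aspiration-driven updating, a player compares her payoff with a target and tends to switch when she falls short [1,2]. She needs no information about anyone else's payoff.

Aguilar-Janita, Khalil, Leyva and Sendiña-Nadal [3] studied this rule in a well-mixed population at all intensities of selection. They found competing steady states, abrupt transitions, and a dependence on the initial condition that survives weak noise. They left the role of the system size for later work. Their analysis raises a basic question: when interactions are local, are the competing states true phases, or do all but one decay?

The theory of aspiration dynamics on networks does not answer this. Under weak selection, the risk-dominant strategy is favored on every network [4,5]. Beyond weak selection, structured populations have been studied through pair approximations and simulations [6]. The closest well-understood rule suggests decay. A coordination game on a lattice under logit best response is a kinetic Ising model [7]. It has a unique stationary state at every positive temperature, unless the strategies are exactly tied in risk [8, Ch. IV].

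Irreversible dynamics can behave differently. Toom [9] constructed automata that have two phases throughout an open set of parameters, a property known as generic bistability [10]. His theorem and its extensions [11,12] start from a noiseless rule that erases islands at a linear rate. For isotropic rules, Liu, Guo and Evans [13] observed generic bistability in simulations of the quadratic contact process, and traced it to an orientation-dependent interface velocity. Lake and Ro [14] designed anisotropic rules that exploit the same mechanism. We know of no earlier proof for a system with positive rates that depend only on a player's strategy and on her number of cooperating nearest neighbors.

Here we give such a proof for aspiration dynamics. In our parameter range the noiseless rule treats the two strategies alike, and a straight boundary has no drift. The drift that protects each phase is produced by the players' mistakes, so it must be estimated against the damage those mistakes cause.

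Section II defines the model. Section III proves bistability on the square lattice, for unnormalized payoffs and low temperature. Section IV gives the equal-area rule for long-range interactions, which also covers the normalization of [3]. Section V applies both results to the Stag Hunt, and Sec. VI concludes.

## II. Model definition

Each site $z$ of a lattice holds a cooperator, $\eta(z)=1$, or a defector, $\eta(z)=0$. If a fraction $q$ of a player's neighbors cooperate, her average payoff is
$$\pi_c(q)=Rq+S(1-q)\qquad\text{or}\qquad \pi_d(q)=Tq+P(1-q),$$
according to her strategy. She switches strategy at rate
$$f_i(q)=\frac{1}{1+\exp[(\pi_i(q)-m)/(\theta M_i)]},\qquad i\in\{c,d\}.\tag{1}$$
Here $m$ is the aspiration and $\theta>0$ is the temperature. The standard rule has $M_c=M_d=1$ [2,4]. Reference [3] takes $M_i=\max_q|\pi_i(q)-m|$.

On the square lattice, write $a_k=f_d(k/4)$ and $b_k=f_c(k/4)$ for the rates of D→C and C→D with $k$ cooperating neighbors. We will also use systems with other rates $a_k,b_k\in[0,1]$. A system is *attractive* if $a_k$ is nondecreasing and $b_k$ is nonincreasing. Rule (1) is attractive when $R>S$ and $P>T$.

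All systems are built from the same randomness. Each site carries independent rate-one Poisson processes of *up marks* and *down marks*, and each mark carries an independent uniform label $U\in[0,1]$. A defector switches at an up mark if $U\le a_k$. A cooperator switches at a down mark if $U\le b_k$.

We use two standard facts [8, Ch. III].

- If $a_k\le a'_k$ and $b_k\ge b'_k$ at every site, and one of the two systems is attractive, then the order $\eta\le\eta'$ is preserved.
- If an attractive system starts from consensus, the probability that a given player deviates from it is nondecreasing in time, and the law converges to a stationary distribution.

## III. Theory for the square lattice

Take $M_c=M_d=1$, and define
$$A_d=m-\frac{P+T}{2},\qquad A_c=m-\frac{R+S}{2},$$
$$E_d=\frac{3P+T}{4}-m,\qquad E_c=\frac{3R+S}{4}-m.$$
Thus $A_i$ is the shortfall of a player with two neighbors of the other strategy, and $E_i$ is her surplus when she has one.

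**Theorem 1.** *Suppose that*
$$\tfrac12E_d<A_d<E_d,\qquad A_d<A_c,\qquad 2E_d<E_c.\tag{2}$$
*There is $\delta>0$, and for every $\gamma\in(0,\frac12)$ there is $\theta_0>0$, such that the following holds. Let $0<\theta<\theta_0$, and give each player any fixed aspiration in $[m-\delta,m+\delta]$. Then, for all $z\in\mathbb Z^2$ and $t\ge0$,*
$$\mathbb P_{\text{all D}}(\eta_t(z)=1)\le\gamma,\qquad \mathbb P_{\text{all C}}(\eta_t(z)=1)\ge1-\gamma.\tag{3}$$
*In particular, there are at least two stationary distributions. On the $L\times L$ torus with $L\ge L_0(\theta)$, the bounds (3) hold for all $t\le e^{cL}$, where $c=c(\theta)>0$.*

The mechanism involves two small rates. A defector touching a flat region of cooperators joins it at rate $\varepsilon\approx e^{-E_d/\theta}$. At a corner of the boundary, switching is fast, with a bias $h\approx e^{-A_d/\theta}$ toward defection. The first condition in (2) says that
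$$\varepsilon\ll h\ll\sqrt\varepsilon .$$
We will show that cooperation advances across a horizontal boundary when $h\ll\sqrt\varepsilon$, while defection advances across a diagonal boundary when $h\gg\varepsilon$. An island of either strategy is therefore squeezed out between two parallel lines.

To prove the theorem, fix $\kappa\in(0,\frac12)$ and consider two attractive families. The first has small parameter $\varepsilon$:
$$\begin{gathered}a=(0,\varepsilon,1-h,1-h,1-h),\qquad b=(1,1,1,\nu,\nu),\\ h=\varepsilon^{1/2+\kappa},\qquad \nu=\varepsilon^{2+\kappa}.\end{gathered}\tag{4}$$
The second has small parameter $h$:
$$\begin{gathered}a=(\nu,\varepsilon,1-h,1,1),\qquad b=(1-\tfrac h2,1-\tfrac h2,1-\tfrac h2,0,0),\\ \varepsilon=h^{1+\kappa},\qquad \nu=h^{3+\kappa}.\end{gathered}\tag{5}$$
In both, entries are indexed by $k=0,\dots,4$.

Conditions (2) imply $R>S$ and $P>T$. Also $P-m=2E_d+A_d$. Up to a factor $2e^{\delta/\theta}$, the quantities
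$$a_0,\quad a_1,\quad 1-a_2,\quad 1-b_2,\quad b_3$$
of rule (1) equal $e^{-X/\theta}$ with, respectively,
$$X=2E_d+A_d,\quad E_d,\quad A_d,\quad A_c,\quad E_c.$$

Choose $\delta$ and $\kappa$ small, and then $\theta$ small. Since $A_d>E_d/2$ and $E_c>2E_d$, the aspiration process lies above (4) with $\varepsilon=e^{-(E_d+2\delta)/\theta}$. Since $E_d>A_d$ and $A_c>A_d$, it lies below (5) with $h=e^{-(A_d+2\delta)/\theta}$.

It therefore suffices to prove the second bound in (3) for family (4), and the first for family (5). We call C the *resident* strategy of (4), and D the resident strategy of (5). Limits below are taken as the small parameter tends to zero.

### A. Stability from growing strips

For family (4) use the coordinates $(x,y)=(z_1,z_2)$. For family (5) use $(x,y)=(z_1-z_2,z_1+z_2)$.

**Lemma 1.** *Suppose there are a constant $K\ge2$, even positive integers $n,w$, and a time $t_*\to\infty$, with*
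$$n\ge\max(30t_*,w),\qquad \nu\,nwt_*\to0,\tag{6}$$
*for which the following holds. Set $\nu=0$, identify $x$ with $x+3n$, and freeze the players with $|y|>Kw$ as nonresidents. Start with residents exactly on $0\le y<w$. Then, with probability tending to one, all players with $-w\le y<2w$ are residents at time $t_*$.*

*Under this hypothesis, the resident consensus satisfies its bound in (3) once the small parameter is small enough. This holds on $\mathbb Z^2$ for all times, and on large tori up to time $e^{cL}$.*

The proof is a version of Toom's counting argument and is given in Appendix A. We now verify the hypothesis for each family.

### B. The cooperative state

Consider family (4) with $\nu=0$ on the cylinder. Two or more adjacent full rows of cooperators never change, since each of their members has at least three cooperating neighbors. The next row then dominates the following attractive chain $\xi$ on a ring of $3n$ sites.

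- A defector switches at rate $\varepsilon$ if both her ring neighbors defect, and at rate $1-h$ otherwise.
- A cooperator switches at rate $1$ if at least one ring neighbor defects, and does not switch otherwise.

**Lemma 2.** *For small $\varepsilon$, $n\ge1/\varepsilon$ and any initial state, the probability that the ring contains a defector at time $t$ is at most $9n\,e^{-\varepsilon t/24}$.*

*Proof.* Let $Z$ be the number of defectors. Let $u$ and $v$ count the isolated cooperators and the isolated defectors. As in the study of voter-model interfaces [15], let $I_j$ count the sites $x$ with $\xi(x)\ne\xi(x+j)$. Put
$$G=I_1/2,\qquad \ell=\lceil2/\sqrt\varepsilon\rceil,\qquad Q=\sum_{j=1}^{\ell-1}(\ell-j)I_j,$$
and define
$$\Psi=Z+\frac{Q}{8\ell^2}+\frac98G-\frac u2 .$$
Since $I_j\le2Z$ and $u\le G$, we have $Z\le\Psi\le3Z$. One switch changes $Q$ by at most $\ell^2$, and $\Psi$ by at most $4$.

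Let $\mathcal V$ be the generator of the voter model in which each site copies each neighbor at rate one. Then $\mathcal VZ=0$ and $\mathcal VI_j=2(I_{j+1}-2I_j+I_{j-1})$, with $I_0=0$. Summation by parts gives
$$\mathcal VQ=2(I_\ell-\ell I_1)\le4Z-4\ell G.$$

Let $\mathcal L_0$ be the generator of $\xi$ with $\varepsilon=h=0$. It differs from $\mathcal V$ only in that isolated players switch at rate $1$ instead of $2$. Hence
$$\mathcal L_0Z=v-u,\qquad \mathcal L_0G=-(u+v),$$
$$\mathcal L_0Q\le4Z-4\ell G+\ell^2(u+v).$$
An isolated cooperator ceases to be one at rate at most $3$, so $\mathcal L_0u\ge-3u$. Adding these estimates,
$$\mathcal L_0\Psi\le\frac{Z}{2\ell^2}-\frac{G}{2\ell}.$$

Now restore $\varepsilon$ and $h$. At least $Z-2G$ defectors have two defecting neighbors. A switch by one of them changes $\Psi$ by at most
$$-1+\tfrac18+\tfrac98-\tfrac12=-\tfrac14.$$
At most $2G$ defectors have their rate lowered by $h$. The full generator therefore satisfies
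$$\mathcal L\Psi\le\Big(\frac1{2\ell^2}-\frac\varepsilon4\Big)Z+\Big(8h+\frac\varepsilon2-\frac1{2\ell}\Big)G.$$
The second bracket is negative because $h=o(\sqrt\varepsilon)$. Thus $\mathcal L\Psi\le-\varepsilon Z/8\le-\varepsilon\Psi/24$. Markov's inequality and $\Psi\le9n$ finish the proof. ∎

Take $w=K=2$, $t_*=200\,\varepsilon^{-1}\log(1/\varepsilon)$ and $n=2\lceil15t_*\rceil$. Apply Lemma 2 twice on each side of the strip, allowing time $t_*/2$ for each row. With probability tending to one, the strip gains two rows on each side. Moreover,
$$\nu\,nwt_*=O\big(\varepsilon^\kappa\log^2(1/\varepsilon)\big)\to0.$$
Lemma 1 now gives the second bound in (3).

### C. The defective state

Consider family (5). In the diagonal coordinates, $x+y$ is even and the neighbors of $(x,y)$ are $(x\pm1,y\pm1)$. Set
$$t_*=h^{-4/3-\kappa/4},\qquad n=2\lceil15t_*\rceil,\qquad \lambda=\lceil\log^2(1/h)\rceil.$$
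With these choices, $\lambda t_*^{1/4}=o(ht_*)$. In this subsection, $c,c_0,C$ denote positive constants that do not depend on $h$.

**Lemma 3.** *Set $\nu=0$ on the cylinder, and start with cooperators exactly on $y<0$. Freeze as cooperators all players below some level $y_0\le-3ht_*$. With probability tending to one, at every time $s\le t_*$ all cooperators satisfy*
$$y\le C\lambda t_*^{1/4}-c_0hs.\tag{7}$$

*Proof.* We enclose the cooperators below a staircase whose stationary law is explicit. Its long moves are of the kind that arise for interfaces in Toom's model [16].

*Step 1: the staircase.* Let $H$ be an integer function on the ring of $3n$ columns, with $|H(x+1)-H(x)|=1$ and $H(x)+x$ odd. Consider the region $\{y<H(x)\}$.

In column $x$, the only outside site that can touch this region is $(x,H(x)+1)$. It has two neighbors in the region if $x$ is a local minimum of $H$, none if $x$ is a local maximum, and one otherwise. At a local maximum, the site $(x,H(x)-1)$ has exactly two neighbors in the region.

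Let $H$ evolve as follows.

1. At a local minimum $x$, an up mark at $(x,H(x)+1)$ with $U\le1-h$ raises $H(x)$ by $2$.
2. At a local maximum $x$, a down mark at $(x,H(x)-1)$ with $U\le1-h/2$ lowers $H(x)$ by $2$.
3. At any other $x$, an up mark at $(x,H(x)+1)$ with $U\le\varepsilon$ raises by $2$ every column from $x$ downhill to the nearest local minimum, inclusive. Call this a *slide*.

Suppose the region contains all cooperators. An outside player who becomes a cooperator is added to it by move 1 or 3. An unfrozen player removed by move 2 has at most two cooperating neighbors, so she is a defector after that mark. Containment therefore persists as long as $\min H\ge y_0$.

*Step 2: its stationary law.* The increments of $H$ form a Markov chain on cyclic $\pm1$ sequences with sum zero. A sequence with $j$ maxima also has $j$ minima, so its total exit rate is
$$j(1-h)+j(1-h/2)+(3n-2j)\varepsilon .$$

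The sum of the rates of the transitions entering it is the same. Each maximum can arise from one move of type 1, and each minimum from one move of type 2. Each remaining column determines exactly one incoming slide, which is undone by lowering the columns from it uphill to the nearest maximum. Hence the uniform law is stationary.

Call a probability *negligible* if it is smaller than every power of $h$. For the stationary chain, the following hold except with negligible probability.

- (i) At all times $s\le t_*$, every arc of $\lambda$ columns contains at least $\lambda/10$ local maxima.
- (ii) $|H_0(x)-H_0(x')|\le\lambda\sqrt{\operatorname{dist}(x,x')}$ for all $x,x'$.

At a fixed time these follow from Hoeffding's inequality for independent fair increments. For (i), note that disjoint pairs of increments form maxima independently, each with probability $1/4$. Conditioning the sum to vanish costs a factor $O(\sqrt n)$. To extend (i) to all times, observe that the expected number of jumps into a set of states is at most $3nt_*$ times its stationary probability.

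Fix a column $x_0$. Condition $H_0$ to attain its global minimum there, and normalize it so that $H_0(x_0)\in\{0,1\}$. By rotation invariance the conditioning event has probability at least $1/(3n)$, so (i) and (ii) still fail with negligible probability. The initial region now contains $\{y<0\}$.

*Step 3: its motion.* Let $\nabla^2H(x)=H(x+1)+H(x-1)-2H(x)$. The drift of $H(x)$ is exactly $(1-h)\nabla^2H(x)+F(x)$, where
$$F(x)=-h\,\mathbf 1\{x\text{ is a local maximum}\}+2\varepsilon\,\mathcal N(x)$$
and $\mathcal N(x)$ counts the available slides that raise column $x$. While (i) holds, $\mathcal N(x)\le2\lambda$ and each slide moves at most $\lambda$ columns.

Let $g_s$ be the heat kernel of $(1-h)\nabla^2$ on the ring. Dynkin's formula, applied to $(g_{s-u}*H_u)(x)$ for $0\le u\le s$, gives
$$H_s(x)=(g_s*H_0)(x)+\int_0^s(g_{s-u}*F_u)(x)\,du+\mathcal M,\tag{8}$$
where $\mathcal M$ is the final value of a martingale started at zero. We estimate the three terms.

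The first term is nonnegative for every $x$. By (ii), it is at most $C\lambda t_*^{1/4}$ at $x=x_0$.

For $u\ge\lambda^2$, the kernel $g_u$ is at least $c/\sqrt u$ within distance $\sqrt u$ of its center. By (i), it then gives mass bounded away from zero to the local maxima. Since $\varepsilon\lambda=o(h)$ and $h\lambda^2\to0$, the integral in (8) lies between $-hs$ and $1-c_0hs$.

Stop the martingale if (i) fails. Its jumps are at most $2$. By the Cauchy–Schwarz inequality for the slides, its predictable quadratic variation is at most
$$(4+8\varepsilon\lambda^2)\int_0^s\sum_xg_u(x)^2\,du\le C\sqrt{t_*}.$$
Here we used $\sum_xg_u(x)^2=g_{2u}(0)\le C/\sqrt{1+u}$ for $u\le t_*$. Bernstein's inequality for martingales shows that $|\mathcal M|>\lambda t_*^{1/4}$ has negligible probability.

Take a union bound over $x_0$, $x$ and a time grid of mesh $h^{20}$. The probability that one of the $3n$ staircases jumps twice in one grid interval is $O(n^3t_*h^{20})\to0$. Hence, with probability tending to one, every staircase satisfies
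$$\min_xH_s(x)\ge-2ht_*,\qquad H_s(x_0)\le C\lambda t_*^{1/4}-c_0hs$$
for all $s\le t_*$. The first inequality preserves containment. The second proves (7) in each column $x_0$. ∎

Choose an even $w\sim c_0ht_*/2$, and a constant $K$ with $(K-1)w\ge4ht_*$. Apply Lemma 3 to the cooperators below the strip $0\le y<w$, and its mirror image to those above.

With probability tending to one, neither group ever penetrates more than $w/4$ into the strip. The two groups then never interact, so the process in Lemma 1 is their union. By time $t_*$, each has retreated by more than $w$. Finally,
$$\nu\,nwt_*=O\big(h^{3+\kappa}\,h\,t_*^3\big)=O(h^{\kappa/4})\to0.$$
Lemma 1 gives the first bound in (3). This completes the proof of Theorem 1. ∎

## IV. Long-range interactions

Now let each player in $\mathbb Z^d$ interact with all others within sup-norm distance $r$, and allow any $M_c,M_d>0$. Define
$$\phi(q)=\frac{f_d(q)}{f_c(q)+f_d(q)},\qquad V(\rho)=\int_0^\rho[q-\phi(q)]\,dq.$$
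The well-mixed steady states of [3] solve $(1-\rho)f_d(\rho)=\rho f_c(\rho)$, so they are the critical points of $V$. Let $\rho_-$ and $\rho_+$ be the smallest and largest global minimizers of $V$ on $[0,1]$.

**Theorem 2.** *Fix $d\ge1$, $\theta>0$, a common aspiration, and a game with $R>S$ and $P>T$. For every $\gamma>0$, all sufficiently large $r$, every initial configuration and every site $z$,*
$$\rho_--\gamma\le\liminf_{t\to\infty}\mathbb P(\eta_t(z)=1)\le\limsup_{t\to\infty}\mathbb P(\eta_t(z)=1)\le\rho_++\gamma .$$

Thus, as $r\to\infty$, a macroscopic dependence on the initial condition can survive only where two wells of $V$ have equal depth.

Equal-area criteria are known for nonlocal fronts [17], for long-range autocatalytic models [18], and for static equilibria of coordination games on networks [19]. The proof, in Appendix B, adapts the standard block method [20]. Its role here is to show that the bistability of Theorem 1 is lost in the spatial mean-field limit.

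## V. The Stag Hunt

Conditions (2) imply $R>P>m>T>S$ and $R+S<T+P$. The game is a Stag Hunt in which cooperation is payoff dominant and defection is risk dominant.

Conversely, take any game with
$$T<P,\qquad R+S<T+P,\qquad 3R+S\ge4P.$$
Then (2) holds for every aspiration in the interval
$$\frac{7P+5T}{12}<m<\frac{5P+3T}{8}.\tag{9}$$
Indeed, (9) is the first condition in (2), and risk dominance is the second. The third follows from $E_c\ge P-m=2E_d+A_d$. In the reduced variable $\tau=(T-m)/|P-m|$ of [3], interval (9) reads $-\frac53<\tau<-\frac75$. No parameter needs to be tuned as the temperature decreases.

As an example, let $(R,S,T,P)=(1,-2,-\frac12,0)$. For each
$$-\tfrac5{24}<m<-\tfrac3{16},$$
the square lattice is bistable at all sufficiently low positive temperatures. Logit best response has a unique stationary state in the same game.

We can compare this with long-range interactions. As $\theta\to0$, the function $\phi$ tends to a step function with values $0,\frac12,1$ and jumps at $-2m$ and $(m+2)/3$. The values of $V$ at its three wells tend to
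$$V(0)=0,\qquad V(\tfrac12)=-m-\tfrac18>0,\qquad V(1)=-\frac{1+5m}{6}.$$
Fix $m\ne-\frac15$ in the interval above, then take $\theta$ small and $r$ large. Theorem 2 gives almost full defection if $m<-\frac15$, and almost full cooperation if $m>-\frac15$. This single transition point is replaced, on the nearest-neighbor lattice, by an interval in which the initial consensus decides the outcome.

## VI. Conclusions

For an open set of Stag Hunt games and aspirations, at low temperature, players on the square lattice keep a permanent memory of their initial consensus. Every player makes mistakes at a positive rate, and no player or edge has a preferred direction. Nevertheless, the payoff-dominant and risk-dominant conventions each repair their own defects. In finite populations, both lifetimes grow at least exponentially with the side of the lattice.

Theorem 1 concerns two dimensions and the unnormalized rule. The normalization of [3] equalizes the largest shortfalls of the two strategies, which is incompatible with the analogue of (2). For that normalization we prove only Theorem 2. We do not show that interval (9) is maximal, and we give no numerical value for $\theta_0$. The two interface estimates suggest that the endpoints of (9) are the true low-temperature phase boundaries, but this remains a conjecture.

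## Appendix A: Proof of Lemma 1

**Blocks.** Divide the lattice into blocks
$$B_{ij}=\{in\le x<(i+1)n,\ jw\le y<(j+1)w\}.$$
Run the system, with its actual value of $\nu$, in the box $\{-n\le x<2n,\ |y|\le Kw\}$. Freeze all outside players as nonresidents, and start with residents exactly on $B_{-1,0}\cup B_{00}\cup B_{10}$. Call the run *successful* if $B_{0,-1}$ and $B_{0,1}$ contain only residents at time $t_*$.

By (6), with probability tending to one the box contains no mark with $U\le\nu$ before time $t_*$. In that case, the run can differ from the cylinder process in $0\le x<n$ only if a discrepancy travels there from the sides. This requires a chain of $n$ neighboring sites with marks at increasing times. The expected number of such chains is at most
$$Cw\,4^n(2t_*)^n/n!\to0.$$
The failure probability $p$ of the run therefore tends to zero.

Start the full system from the resident consensus. Call $(i,j,k)$ *bad* if $B_{ij}$ contains a nonresident at time $kt_*$. Call it an *error* if either of the translated runs based at $B_{i,j-1}$ and $B_{i,j+1}$ fails during $((k-1)t_*,kt_*]$.

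Errors have a dependence range determined by $K$. Hence any $e$ given vertices are all errors with probability at most $(2p)^{e/K'}$, for a constant $K'$.

By attractiveness, a bad vertex $v=(i,j,k)$ that is not an error has two bad *parents*,
$$v^\pm=(i^\pm,\ j\pm1,\ k-1),\qquad |i^\pm-i|\le1.$$
Fix a choice of parents. No vertex at level $0$ is bad.

**Counting.** The following is a two-direction version of the arguments in [9,12,21]. Fix a bad root. Form the graph consisting of the root and its ancestors, with each non-error joined to its two parents. Errors have no parents. Let $\mathcal G_k$ be the part of this graph at levels at most $k$.

*Claim.* If $u$ and $v$ are at level $k$ and in the same component of $\mathcal G_k$, then there is a walk from $u$ to $v$ through vertices of that component, with steps of sup-norm at most $2$, that visits some number $e\ge1$ of distinct errors and has length at most
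$$3(e-1)-[j(v)-j(u)].$$

We use induction on $k$. If either vertex is an error, it is isolated in $\mathcal G_k$. Then $u=v$ and the trivial walk works. This covers $k=1$.

Otherwise, $u^-$ and $v^+$ are linked by a chain of distinct components $\mathcal K_0,\dots,\mathcal K_f$ of $\mathcal G_{k-1}$, in which consecutive components contain the two parents of a common vertex. Let $u_l$ and $v_l$ be the entry and exit points in $\mathcal K_l$, so that $u_0=u^-$ and $v_f=v^+$. Each passage between components changes $j$ by at most $2$. Therefore
$$\sum_l[j(v_l)-j(u_l)]\ge j(v)-j(u)+2-2f.$$

Concatenate the walks given by the induction hypothesis with these $f$ passages and the two end steps. The errors are distinct because the components are, so $e=\sum_le_l$. The length is at most
$$2+f+3(e-f-1)-[j(v)-j(u)+2-2f].$$
This equals the claimed bound.

Apply the claim with $u=v$ equal to the root. We obtain a walk from the root that has length less than $3e$ and visits $e$ distinct errors. There are at most $C^e$ choices for the walk and the positions of the errors. Hence
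$$\mathbb P(\text{the root is bad})\le\sum_{e\ge1}C^e(2p)^{e/K'}\to0,$$
uniformly in its level. Monotonicity in time extends the bound on a single player to all $t$.

**The torus.** Lift the marks periodically to $\mathbb Z^2$. Choose $c_1>0$, depending on the block size, so that a walk of length at most $\ell_0=\lfloor c_1L\rfloor$ never involves two copies of the same site. Such walks obey the preceding estimate.

A longer walk supplied by the claim contains a piece of length at most $\ell_0$ with at least $\ell_0/6$ distinct errors. If the root is at level $k$, this piece has $O(k^3)$ possible starting points. For small $p$, the additional probability is at most
$$Ck^3\,C^{\ell_0}(2p)^{\ell_0/(6K')}\le Ck^3e^{-\ell_0}.$$
This tends to zero with $L$, uniformly for $k\le e^{cL}$, when $c<c_1/3$. ∎

## Appendix B: Proof of Theorem 2

Exchanging the strategies turns the upper bound into the lower bound. By attractiveness, it suffices to prove the lower bound starting from full defection.

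**A self-sustaining profile.** The function $\phi$ is continuous and strictly increasing, with values in $(0,1)$. Let $\psi=\phi-\delta$ with $\delta>0$ small. On $[\psi(0),\psi(1)]$, define
$$\Phi(v)=\int_{\psi(0)}^v\psi^{-1}(s)\,ds,\qquad W(v)=\Phi(v)-v^2/2.$$
The minimizers of $W$, and those of $V(v)+\delta v$, are fixed points of $\psi$. The two functions agree at every such fixed point, so they have the same minimizers. For small $\delta$, all of these exceed $\rho_--\gamma/2$.

Let $J$ be the uniform probability density on $[-1,1]^d$, and let $B$ be a large cube. Among functions $u:B\to[\psi(0),\psi(1)]$, extended by zero, minimize
$$\begin{aligned}\mathcal E(u)&=\int_B\Phi(u)-\frac12\int u\,(J*u)\\&=\int_BW(u)+\frac14\iint J(x-x')[u(x)-u(x')]^2.\end{aligned}$$
A minimizer exists by weak compactness in $L^2(B)$, since $\Phi$ is convex and convolution is compact there.

The first-order condition in the direction $\psi(J*u)-u$ forces $u=\psi(J*u)$ on $B$. In particular, $u$ is continuous on $B$. Comparison with a constant function gives
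$$\int_BW(u)\le|B|\min W+O(|\partial B|).$$
Hence $\sup u>\rho_--\gamma/2$ if $B$ is large.

**Spreading.** Partition space into cubes $Q$ of small side $\beta$, compatible with $B$. Put
$$u_Q=\inf_Qu,\qquad Y_Q=\big(\inf_QJ*u-\delta_1\big)_+.$$
By uniform continuity, we can choose $\delta_1$ small, and then $\beta$ small, so that $\max_Qu_Q>\rho_--\gamma/2$ and the following hold.

- (a) $\phi(Y_Q)\ge u_{Q'}+\delta/2$ whenever $Q'\subset B$ equals or adjoins $Q$.
- (b) For large $r$, suppose the cooperating fraction in $rQ'$ is at least $u_{Q'}-\delta_1/2$ for every $Q'\subset B$. Then each player in any cube $rQ$ sees a cooperating fraction of at least $Y_Q$.

Call $\alpha\in\beta\mathbb Z^d$ *covered* if the cooperating fraction in $r(Q+\alpha)$ is at least $u_Q$ for every $Q\subset B$.

Suppose that $0$ is covered. Until the hypothesis of (b) fails, the players in $rQ$ dominate independent two-state chains with rates $f_d(Y_Q)$ and $f_c(Y_Q)$. The mean cooperating fraction of these chains relaxes monotonically and exponentially to $\phi(Y_Q)$.

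By (a) and the law of large numbers, there is a time $t_0$, independent of $r$, for which the following has probability tending to one as $r\to\infty$: the hypothesis of (b) holds throughout $[0,t_0]$, and at time $t_0$ the point $0$ and all its neighbors are covered. Given the initial state, this comparison uses only marks in $rB$ and the adjoining cubes. The same holds at every $\alpha$.

**Long times.** A finite-range dependent field whose marginals tend to one dominates an independent field whose density tends to one [22]. Apply this conditionally at each time step. The covered points then dominate an oriented site percolation, started from those covered at time $t_0$, whose parameter tends to one as $r\to\infty$. Its backward cluster survives with probability tending to one, and on survival its size at successive levels diverges [20].

For fixed $r$, each point is covered at time $t_0$ with probability bounded away from zero. It suffices that every site in its box receive an up mark with $U\le f_d(0)$ and no down mark. These events are independent for distant points. A sufficiently large backward cluster therefore meets a covered point with probability arbitrarily close to one. Thus
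$$\liminf_{k\to\infty}\mathbb P(0\text{ is covered at time }kt_0)\to1\qquad(r\to\infty).$$
The law of the process is translation invariant and stochastically increasing in time. Its limiting density of cooperators is therefore at least $(1-o(1))\max_Qu_Q$, which exceeds $\rho_--\gamma$ for large $r$. ∎
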